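# Approximate filters are exact Bayesian filters in physically constrained models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petetin and Desbouvries showed that filtering in some linear Gaussian models with jumps becomes exactly solvable if one keeps the transition and the likelihood but changes the dependence structure. We show that this is a general phenomenon. Consider a nonlinear, non-Gaussian model with a mixing signal and a noisy sensor. A sufficiently accurate filter with fading memory is the exact Bayesian filter of a model with the same signal law and sensor law if and only if it is calibrated. The least Kullback–Leibler divergence of such a model from the original one is the sum of the one-step errors of the filter, up to logarithmic factors. It follows that limited memory filters are exactly minimax when distant noise correlations are unknown. A second construction needs no mixing and covers all observable jump Markov linear systems.

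## I. Introduction

### A. Background

Let $\{x_k\}_{k\ge0}$ be a hidden process, which may include a discrete jump variable, and let $\{y_k\}_{k\ge0}$ be the process through which it is observed. We write $z_k=(x_k,y_k)$ and $y_{a:b}=(y_a,\dots,y_b)$, dropping negative indices. The goal of filtering is to compute $\Phi_k={\rm E}(\varphi(x_k)|y_{0:k})$ recursively.

An application supplies a transition $f$ and a likelihood $g$, called its *physical properties* in [1]. They are usually assembled into the Hidden Markov Chain (HMC)

$$p^1(z_{0:k})=p^1(x_0)\prod_{i=1}^k f(x_i|x_{i-1})\prod_{i=0}^k g(y_i|x_i).\tag{1}$$

In this model, exact recursions of fixed dimension are exceptional [2], [3]. One therefore uses point-mass filters [4], limited memory filters [5] or particle filters [6]. Their error analysis bounds the distance between the computed filter and that of (1); see [7] and, recently, [8], [9].

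Another approach replaces the model. Pieczynski and coauthors introduced switching models with exact fast filters [10], [11] and fitted them to nonlinear systems [12]. A fitted model reproduces $f$ and $g$ only approximately.

Petetin and Desbouvries [1] asked for a model $p^2$ which keeps $f$ and $g$ *exactly* and in which $\Phi_k$ is computed exactly at linear cost. They built one for linear Gaussian Jump Markov State Space Systems (JMSS) whose state matrices $\mathbf F(r)$ and observation matrices $\mathbf H(r)$ allow a solution $\mathbf H^2$ of

$$\mathbf H(r)\mathbf F(r)=\mathbf H^2(r',r)\mathbf H(r').\tag{2}$$

This construction relies on Gaussian algebra. Condition (2) excludes tracking from position measurements, and the Kullback–Leibler Divergence (KLD) from $p^1$ cannot be tuned to zero.

### B. Contributions of this paper

We choose the algorithm first, and then ask whether some model with the given physical properties makes it exact. We obtain three results.

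1. For mixing signals and noisy sensors, we characterize the accurate fading-memory filters for which such a model exists, and we determine the least KLD up to logarithmic factors (Theorem 1).
2. The filter which uses only the last $L+1$ observations is exact in a model which agrees with (1) on all windows of that length, once $L$ exceeds a fixed threshold. It is therefore minimax for every loss. Here we find the least KLD up to constants (Theorem 2).
3. Without mixing, a particle filter whose random numbers are read from the observations is exact in a model with the given physical properties and arbitrarily small KLD rate (Theorem 3). For observable JMSS this removes condition (2).

Theorem 1 is a backward error analysis in the sense of Wilkinson [13]. It also resembles mimicking theorems [14], with conditional laws in place of marginals.

The closest precedent we know for the second result is [15]. There a partly known covariance is extended so that a time-limited Wiener filter becomes optimal, and this extension is least favourable. That argument is linear and changes the law of the signal, which we keep fixed. Minimax filtering over KLD balls is studied in [16].

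Section II defines the models and gives necessary conditions. Section III contains the main result. Section IV treats limited memory filters, and Section V treats models without mixing. The longer proofs are in the appendices.

## II. Physically constrained models and candidate filters

### A. A hierarchy of constrained models

The state and observation spaces $\mathsf X$ and $\mathsf Y$ are standard Borel. For $L\ge0$, let $\mathcal P_L$ be the set of laws $p^2$ of $\{z_k\}$ such that

$$(x_{0:k},\,y_{k-L:k})\ \text{has the same law under }p^2\text{ and }p^1,\quad\text{for all }k.\tag{3}$$

For $L=0$, this says that the signal is the prescribed Markov chain and that $p^2(y_k|x_{0:k})=g(y_k|x_k)$. These are the invariance properties of the models of [1]. Larger $L$ gives stronger constraints. With additive noises, the current noises may depend only on measurement noises more than $L$ steps old.

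We write ${\rm E}^1,{\rm E}^2$ for expectations under $p^1,p^2$. As in [1], we measure the change of model by

$$D_n={\rm D_{KL}}\big(p^2(z_{0:n}),p^1(z_{0:n})\big).$$

Until Section V, the signal is stationary with marginal $\mu$. We factor the law of $z_k$ as

$$m(dz)=\mu(dx)g(dy|x)=\nu(dy)g^*(dx|y),$$

and we take densities with respect to $\mu$, $\nu$, $m$ and their products. We make two assumptions.

- **A.1** The transition density satisfies $\sigma\le f(x|x')\le1/\sigma$ for some $\sigma\in(0,1)$.
- **A.2** The kernel $\Gamma(dy'|y)=\int g^*(dx|y)g(dy'|x)$ is uniformly ergodic, that is, $\sum_n\sup_y\|\Gamma^n(\cdot|y)-\nu\|_{\rm TV}<\infty$.

Assumption A.1 is the usual mixing condition [7]. It holds for positive continuous transitions on compact spaces. It also holds for switching autoregressions with bounded drift, Laplace or Student noise, and positive jump probabilities.

Assumption A.2 holds whenever the laws $g(\cdot|x)$ dominate a common nonzero measure. Examples are a bounded sensor function in Gaussian noise, and any sensor which returns clutter with a fixed positive probability.

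### B. Candidate filters

A *candidate* is a sequence $q$ of conditional probability densities $q_k(z_k|y_{0:k-1})$. It proposes a predictive likelihood and a filter,

$$\ell_k(y_k|y_{0:k-1})=\int q_k\,g^*(dx_k|y_k),\qquad \pi_k(dx_k|y_{0:k})=\frac{q_k\,g^*(dx_k|y_k)}{\ell_k}.$$

For instance, any algorithm which computes a predictive density of $x_k$ and then applies Bayes' rule defines a candidate. Let $\hat p$ be the law of $\{y_k\}$ with transitions $\ell_k$, and let $\hat{\rm E}$ be its expectation.

An exact prediction step from $\pi_{k-1}$ would give $\bar q_k=\int f(x_k|x')\pi_{k-1}(dx')$, with $\bar q_0=1$. The *residual* and the *one-step error* of the candidate are

$$e_k=q_k-\bar q_k,\qquad d_k=\hat{\rm E}\,{\rm D_{KL}}(q_km,\bar q_km).$$

For a function $\phi$ of a trajectory, let ${\rm osc}_t\,\phi$ be the supremum of its change when only coordinates of time index at most $t$ are modified. We call a candidate:

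- *exact in $p^2$* if $q_km$ is the conditional law of $z_k$ given $y_{0:k-1}$ under $p^2$, for all $k$. Then $\pi_k$ is the Bayesian filter of $p^2$.
- *$L$-calibrated* if, for all $k$, the law of $(x_k,y_{k-L:k})$ under $\hat p(dy_{0:k-1})\,q_k\,m(dz_k)$ is its law under $p^1$.
- *$(A,\theta)$-regular* if $1/A\le q_k\le A$ and ${\rm osc}_t\,q_k\le A\theta^{k-t}$ for all $t<k$.

For $L=0$, calibration is the unbiasedness condition $\hat{\rm E}\,q_k(z|\cdot)=1$. Regularity means that the algorithm forgets old data geometrically.

### C. Two necessary conditions

**Proposition 1.** *A candidate which is exact in some $p^2\in\mathcal P_L$ is $L$-calibrated, and $D_n\ge\sum_{k\le n}d_k$ for all $n$.*

*Proof.* Calibration follows from (3). By the chain rule,

$$D_n=\sum_{k\le n}{\rm E}^2\,{\rm D_{KL}}\big(p^2(z_k|z_{0:k-1}),p^1(z_k|z_{0:k-1})\big).$$

Conditional averaging given $y_{0:k-1}$ turns the two arguments into $q_km$ and $\bar q_km$. Joint convexity of the KLD gives the bound. ∎

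## III. Exact filtering in constrained nonlinear models

### A. Main result

The next result is a converse to Proposition 1. It is proved in Appendix B.

**Theorem 1.** *Assume A.1 and A.2, and fix $A>1$ and $\theta\in(0,1)$. There are $\varepsilon_0>0$ and $C<\infty$, depending only on $\sigma,\Gamma,A,\theta$, with the following property. Let $L\ge0$, and let $q$ be an $(A,\theta)$-regular candidate such that*

$$\varepsilon:=\min\Big\{\sup_k\|e_k\|_\infty,\ \theta^L\Big\}\le\varepsilon_0 .$$

*Then $q$ is exact in some $p^2\in\mathcal P_L$ if and only if it is $L$-calibrated. In that case $p^2$ can be chosen so that, for all $n$,*

$$\sum_{k\le n}d_k\ \le\ D_n\ \le\ C\sum_{k\le n}d_k\log^2(2+1/d_k),\tag{4}$$

$$\Big|\log\frac{p^2(z_{0:n})}{p^1(z_{0:n})}\Big|\le Cn\,\varepsilon\log(2+1/\varepsilon).\tag{5}$$

Terms with $d_k=0$ or $\varepsilon=0$ are read as zero. A single model serves for all times, and the constants depend on neither $n$ nor $L$. By (5), the KLD rate is small in both directions.

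The model also inherits structure from the residual.

**Proposition 2.** *The model of Theorem 1 has the following properties, where each hypothesis is assumed for all $k$.*

- *(a) If $e_k$ does not depend on $y_k$, the sensor is memoryless: $p^2(y_k|x_{0:k},y_{0:k-1})=g(y_k|x_k)$.*
- *(b) If $\int e_k\,g(dy_k|x_k)=0$, there is no feedback: $p^2(x_k|z_{0:k-1})=f(x_k|x_{k-1})$.*
- *(c) If $e_k$ does not depend on $y_{0:k-L-2}$, the logarithm in (4) can be omitted.*

### B. Summary of the construction

The model must cancel the residual without affecting (3). We do this with the operator

$$\mathcal Ts(x,y)=\tilde s(y)-\int\tilde s(y')g(dy'|x),\qquad \tilde s=\sum_{n\ge0}\big(\Gamma^ns-\nu(s)\big).\tag{6}$$

If $\nu(s)=0$, then $\mathcal Ts$ has conditional mean $0$ given $x$ and conditional mean $s(y)$ given $y$. Series of this kind are familiar from estimation with known marginals [17].

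Let $\Pi_k$ denote the density of $z_{0:k}$ under $p^2$. For $k\le L$ it is that of $p^1$. For $k>L$, put $j=k-L-1$ and $\Lambda=\ell_0\cdots\ell_{k-1}$. A superscript $(i)$ means that the coordinate of time $i$ has been integrated out.

- **S.1** Write $e_k\Lambda=\sum_{i=0}^js_i\Lambda^{(i)}$, where $s_i(z_k,y_{0:k-1})$ has zero $\nu$-mean in $y_i$. Formula (15) below does this.
- **S.2** Apply (6) to $s_i$ in the variable $y_i$, and call the result $\mathcal T_is_i$.
- **S.3** Set

$$\Pi_k=\Pi_{k-1}\,f(x_k|x_{k-1})+\sum_{i=0}^j(\mathcal T_is_i)\,\Pi_{k-1}^{(i)}.\tag{7}$$

The main difficulty is to keep $\Pi_k$ positive for all $k$, since each correction changes the law on which all later corrections act.

### C. A step by step illustration

Let $x_k,y_k\in\{-1,1\}$, with $\mu$ uniform, $f(x|x')=1+axx'$ and ${\rm E}(y|x)=bx$, where $0<a,b<1$. Take $L=0$ and $q_k=1$, so that the candidate ignores the past.

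The residual is $e_k=-ab\,x_ky_{k-1}$. Step S.1 has the single term $s_{k-1}=e_k$. In S.2, the function $y$ is mapped to $(y-bx)/(1-b^2)$. Step S.3 then gives the transition densities $\kappa_k=\Pi_k/\Pi_{k-1}$:

$$\kappa_0=1,\qquad \kappa_k=1+ax_kx_{k-1}-\frac{ab\,x_k(y_{k-1}-bx_{k-1})}{(1-b^2)\,\kappa_{k-1}}.$$

If $a+2ab/(1-b)\le1/2$, induction gives $\kappa_k\ge1/2$. In this model the signal and the sensor law are unchanged, yet ${\rm E}^2(x_k|y_{0:k})=by_k$ exactly.

### D. A particular application: point-mass filters

**Proposition 3.** *Assume A.1 and A.2. Let $\tilde f$ be a transition density with invariant law $\mu$, and let $\epsilon=\sup|\tilde f-f|$ be small enough in terms of $\sigma$ and $\Gamma$. Then the filter of the HMC $(\tilde f,g)$ is the exact filter of a model $p^2\in\mathcal P_0$ with physical properties $(f,g)$, and $D_n\le Cn\,\epsilon^2\log^2(2+1/\epsilon)$.*

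The proof is in Appendix C. To apply it, partition $\mathsf X$ into cells $\mathsf X_1,\dots,\mathsf X_N$ of positive mass, and let $\tilde f$ be the $\mu\otimes\mu$-average of $f$ on each product of cells. If $\mathsf X$ is compact metric, $\mu$ has full support and $f$ is continuous, fine partitions make $\epsilon$ arbitrarily small.

Put $T_{ba}=p^1(x_1\in\mathsf X_a|x_0\in\mathsf X_b)$, and let $g_a$ be the density of $y_0$ given $x_0\in\mathsf X_a$. Then $\alpha_k(a)=p^2(x_k\in\mathsf X_a|y_{0:k})$ and $\Phi_k$ satisfy exactly

$$\alpha_k(a)\propto g_a(y_k)\sum_b\alpha_{k-1}(b)T_{ba},\qquad \Phi_k=\sum_a\alpha_k(a)\,{\rm E}^1\big(\varphi(x_k)\,\big|\,x_k\in\mathsf X_a,\,y_k\big).$$

Each step costs $O(N^2)$ operations and $2N$ evaluations of fixed functions of $y_k$. This solves the problem of [1] for these nonlinear models, at an arbitrarily small KLD rate.

**Remark 1.** On finite spaces with $\mu,\nu>0$, assumption A.2 is also necessary for Theorem 1 and Proposition 3. Indeed, $\Gamma$ has a positive diagonal, so A.2 fails only if $\Gamma$ is reducible. There are then centred nonzero functions with $c(x)=c'(y)$ $m$-almost surely. Take $\tilde f=f+\epsilon\,c(x)c(x')$. If its predictor were exact in $p^2\in\mathcal P_0$, we would have

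$${\rm E}^2\big(c(x_1)c'(y_0)\big)={\rm E}^1\big(c(x_1)c(x_0)\big)+\epsilon\,\mu(c^2)^2.$$

But (3) forces $c'(y_0)=c(x_0)$ and fixes the law of $x_{0:1}$, so $\epsilon=0$.

## IV. Performance analysis of limited memory filters

We now look for models in which

$$p^2(x_k|y_{0:k})=p^1(x_k|y_{k-L:k})\quad\text{for all }k.\tag{8}$$

Let $I_L$ be the conditional mutual information of $x_{L+1}$ and $y_0$ given $y_{1:L}$ under $p^1$. Under A.1 it is exponentially small in $L$.

**Theorem 2.** *Assume A.1 and A.2. There are $L_0$ and $c,C>0$, depending only on $\sigma$ and $\Gamma$, such that the following holds for $L\ge L_0$.*

- *(i) Some $p^2\in\mathcal P_L$ satisfies (8) and $D_n\le C(n-L)I_L$ for all $n\ge L$.*
- *(ii) Every $p^2\in\mathcal P_L$ which satisfies (8) has $D_n\ge c(n-L)I_L$ for all $n\ge L$.*
- *(iii) Some $p^2\in\mathcal P_L$ satisfies (8) and gives the entire observation process the same law as $p^1$.*
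- *(iv) If $\mathsf X$ is finite and the laws $g(\cdot|x)$ are linearly independent, then for $L\ge L_1(f,g)$ some $p^2\in\mathcal P_L$ without feedback satisfies (8).*

The proof is in Appendix C.

**Corollary 1.** *Let $L\ge L_0$. For every measurable loss $\mathcal L\ge0$ and every $k$,*

$$\inf_{\hat x}\ \sup_{p^2\in\mathcal P_L}{\rm E}^2\mathcal L\big(x_k,\hat x(y_{0:k})\big)=\inf_{\hat x}\ {\rm E}^1\mathcal L\big(x_k,\hat x(y_{k-L:k})\big).$$

*The same holds if the supremum is restricted to models with the observation law of $p^1$.*

*Proof.* By (3), a function of $y_{k-L:k}$ has the same risk throughout $\mathcal P_L$. This gives one inequality. In the model of Theorem 2(iii), the older observations are independent of $x_k$ given $y_{k-L:k}$. Any estimator then has the risk of a randomized function of this window, and randomization does not lower a Bayes risk. ∎

Thus one may know the full law of the signal, the full law of the observations, and their joint law on every window of length $L+1$. Observations older than the window still give no guaranteed improvement. The model with the fast exact filter is least favourable for all losses at once.

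## V. Exact filtering without mixing

### A. Particle filters seeded by the observations

Linear Gaussian dynamics usually violate A.1, so we give a second construction. The signal now has any initial law and a transition density $f$ with respect to a $\sigma$-finite measure. The likelihood $g$ is a Lebesgue density on $\mathbb R^p$. Fix $L$ and assume the following.

- **B.1** The density of the first coordinate $y^{(1)}$ given $x$ is a function of total variation at most $V$, for every $x$.
- **B.2** There are $\alpha>0$, $M<\infty$ and conditional densities $\psi_k$ such that

$${\rm E}^1\Big[\Big(\frac{f(x_{k+1}|x_k)}{\psi_k(x_{k+1}|y_{k-L:k})}\Big)^{\alpha}\Big]\le M\quad\text{for all }k\ge L.$$

Choose a measurable *sampler* $(\xi^1,\dots,\xi^N)(\pi,u)$ which turns a uniform $u\in[0,1)^G$ into $N$ independent draws from a law $\pi$ on $\mathsf X$. One always exists with $G=1$. In coordinates, conditional quantiles give one with $G$ equal to $N$ times the number of coordinates.

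Divide time into blocks of length $b=G(2L+3)$, each made of $G$ groups of $2L+3$ instants. For $\Delta>0$, let $t(y)$ be the fractional part of $y^{(1)}/\Delta$. The *seed* $U\in[0,1)^G$ of a block lists the sums modulo 1 of the $t(y_i)$ over its groups.

**Theorem 3.** *Assume B.1 and B.2. For every $N$, every sampler and every $\gamma>0$, there are $\Delta>0$, an explicit function $w$ of one block with $|\log w|\le\gamma$, and a model $p^2$ with the following properties.*

- *(i) The signal has its prescribed law. Given the entire signal, any $L+1$ observations are independent with laws $g(\cdot|x_i)$. In particular $p^2\in\mathcal P_L$.*
- *(ii) Let $k$ end a block, let $U$ be the seed of the next block, and put $\xi^l=\xi^l(\pi_k,U)$. The exact filter of $p^2$ satisfies*

$$\pi_{k+b}(x_{k+b})\propto\sum_{l=1}^N\int f(x_{k+1}|\xi^l)\prod_{i=k+2}^{k+b}f(x_i|x_{i-1})\prod_{i=k+1}^{k+b}g(y_i|x_i)\;w\;dx_{k+1:k+b-1}.\tag{9}$$

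- *(iii) With $s=\alpha/(1+\alpha)$, we have $D_n\le(n/b)\big(\gamma+s^{-1}M^{1-s}N^{-s}\big)$.*

The proof is in Appendix D. At every time, the filter is determined by $N$ particles and at most $2b$ observations. The cost is linear in the number of observations if the sampler and integrals of fixed dimension count as fixed-cost operations.

### B. Application to linear and Gaussian JMSS

**Corollary 2.** *Consider a time-invariant linear Gaussian JMSS with finitely many regimes and positive definite noise covariances. Suppose that, along every regime sequence, $L+1$ consecutive noise-free observations determine the continuous state. Then Theorem 3 applies. Neither stability nor condition (2) is needed.*

For example, take the manoeuvring target of [1] and measure only its position. Condition (2) fails because $\mathbf H\mathbf F$ depends on the velocity. Two successive positions determine the state, so Corollary 2 applies with any $L\ge1$.

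Theorem 3 also covers a stationary Gaussian autoregression observed through any function in additive Gaussian noise, including the cubic sensor. There one takes $\alpha=1$ and lets $\psi_k$ be the stationary density.

**Remark 2.** Theorem 3 covers more models than Theorem 1 but concludes less. Its recursion is discontinuous and uses fine digits of the data. It also bounds the KLD in one direction only, so it gives no long-run guarantee on data drawn from $p^1$.

## VI. Conclusion

Exact fast filtering is compatible with a wide range of physical properties. For mixing signals and noisy sensors, calibration is the only obstruction to making an accurate regular filter exact. Its one-step errors determine, up to logarithms, how much the model must change. For limited memory filters the resulting model is least favourable. We have not settled whether the logarithm in (4) is needed, or whether Theorem 1 extends beyond A.1.

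## Appendix A: Three auxiliary lemmas

In Appendices A to C, the constants $c,C$ never depend on time indices, $L$ or $\varepsilon$. We repeatedly use

$${\rm osc}_t(\phi\psi)\le\|\phi\|_\infty{\rm osc}_t\psi+\|\psi\|_\infty{\rm osc}_t\phi.$$

We also use that, for densities bounded above and below, the KLD in either order, the squared Hellinger distance and the squared $L^2$ distance are comparable.

**Lemma 1.** *The operator (6) is linear. It is bounded for the supremum norms, and from $L^2(\nu)$ to $L^2(m)$. It satisfies*

$$\int\mathcal Ts\,g(dy|x)=0,\qquad\int\mathcal Ts\,g^*(dx|y)=s(y)-\nu(s).\tag{10}$$

*Moreover, there is $\rho<1$ such that $\int(\phi(x)-\psi(y))^2dm\ge(1-\rho){\rm Var}_\mu\phi$ for all square-integrable $\phi,\psi$.*

*Proof.* By A.2, the supremum norms of the operators $\Gamma^n-\nu$ are summable. These operators are self-adjoint on $L^2(\nu)$, so duality and Riesz–Thorin interpolation give the same bounds in $L^2$. This proves boundedness. The first identity in (10) is immediate, and the second is $\tilde s-\Gamma\tilde s=s-\nu(s)$.

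By self-adjointness, $\rho=\|\Gamma-\nu\|_{L^2}$ satisfies $\rho^n=\|\Gamma^n-\nu\|_{L^2}\to0$, so $\rho<1$. Since $\Gamma$ is the product of a conditional expectation and its adjoint, ${\rm Var}({\rm E}_m(\phi|y))\le\rho\,{\rm Var}_\mu\phi$. Minimizing over $\psi$ gives the last claim. ∎

**Lemma 2.** *Let positive functions $\kappa_t$ of the coordinates $0,\dots,t$ satisfy ${\rm osc}_u\log\kappa_t\le B\beta^{t-u}$ for $u\le t$, where $\beta<1$. Let $R$ be the ratio of $\kappa_a\cdots\kappa_b$ to its average, under a fixed probability measure, over some coordinates of index at most $a$. Then*

$$R^{\pm1}\le C,\qquad{\rm osc}_uR^{\pm1}\le C\beta^{a-u}\quad(u\le a),$$

*where $C$ depends only on $B$ and $\beta$.*

*Proof.* For $u\le a$, the logarithm of the product has ${\rm osc}_u$ at most $B\beta^{a-u}/(1-\beta)$. The same bound holds for the logarithm of its average. The case $u=a$ bounds $|\log R|$, and the other bounds follow. ∎

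The next lemma is a version of the coupling estimate of [18].

**Lemma 3.** *Let $q$ be $(A,\theta)$-regular and put $\tau=\sqrt\theta$. There is $\lambda\in[\tau,1)$, depending only on $A,\theta$, with the following property. If $h(y_{0:j})$ satisfies $\hat{\rm E}h=0$ and ${\rm osc}_th\le H\tau^{j-t}$ for $t\le j$, then $h_i=\hat{\rm E}(h|y_{0:i-1})$ satisfies*

$$|h_i|\le CH\lambda^{j-i},\qquad{\rm osc}_th_i\le CH\lambda^{j-t}\qquad(t<i\le j+1).$$

*Proof.* If two pasts share their last $n$ entries, the laws of the next observation differ in total variation by at most $\gamma_n=\min(1-1/A,A\tau^{n+1})$. Put $u_n=1-\prod_{l\ge n}(1-\gamma_l)$. Then $u_0<1$ and $\gamma_n\le u_n\le C\gamma_n$, so $u_n$ is comparable to $\tau^n$. For some $\lambda\in[\tau,1)$,

$$(1-\gamma_n)u_{n+1}+\gamma_nu_0=u_n-\gamma_n(1-u_0)\le\lambda u_n .$$

Let $v_n$ denote the oscillation of a function when its last $n$ arguments are fixed. A maximal coupling of the next observation gives

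$$v_n(h_i)\le(1-\gamma_n)v_{n+1}(h_{i+1})+\gamma_nv_0(h_{i+1}).$$

Downward induction from $h_{j+1}=h$ yields $v_n(h_i)\le CH\lambda^{j+1-i}u_n$. Taking $n=i-1-t$ bounds the oscillation. Since $h_i$ is centred, $|h_i|\le v_0(h_i)$. ∎

## Appendix B: Proof of Theorem 1 and Proposition 2

Necessity and the lower bound are Proposition 1. Assume that $q$ is $L$-calibrated.

Put $\Lambda_{a:b}=\ell_a\cdots\ell_b$, with empty products equal to 1. Let $\bar\Lambda_{a:b}$ be its average over $y_{0:a-1}\sim\hat p$, which is the marginal density of $y_{a:b}$. By regularity, Lemma 2 applies to the $\ell_t$ with $\beta=\theta$.

For $k>L$ we write $j=k-L-1$, $W=y_{j+1:k-1}$ and $\Lambda=\Lambda_{0:k-1}$.

*Step 1: the residual.* Calibration at time $k-1$ shows that $(z_k,W)$ has its $p^1$-law under $\hat p\,\bar q_k\,m$. Calibration at time $k$ shows the same under $\hat p\,q_k\,m$. Hence

$$\frac1{\bar\Lambda_{j+1:k-1}}\int e_k\Lambda\,\nu(dy_0)\cdots\nu(dy_j)=0\tag{11}$$

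for almost every $(z_k,W)$. We subtract the left side from $e_k$, so that (11) holds everywhere. This changes $e_k$ only on a null set. It preserves ${\rm osc}_te_k$ for $t\le j$, the identity $\int e_k\,m(dz_k)=0$, and the hypotheses of Proposition 2.

For $t\le k-2$ we have ${\rm osc}_t\log\bar q_k\le2\,{\rm osc}_t\log q_{k-1}$. Also $\sigma\le\bar q_k\le1/\sigma$. Thus ${\rm osc}_te_k\le C\theta^{k-t}$ for $t\le j$. By the definition of $\varepsilon$, this oscillation is also at most $C\varepsilon$. Taking the geometric mean and using (11), we obtain

$${\rm osc}_te_k\le C\sqrt\varepsilon\,\tau^{k-t}\quad(t\le j),\qquad|e_k|\le{\rm osc}_je_k\le C\varepsilon.\tag{12}$$

*Step 2: the decomposition S.1.* Regard $z_k$ and $W$ as fixed parameters, and set

$$h(y_{0:j})=e_k\,\Lambda_{j+1:k-1}/\bar\Lambda_{j+1:k-1}.$$

By (11), $h$ has mean zero under the density $\Lambda_{0:j}$. By (12) and Lemma 2, ${\rm osc}_th\le C\sqrt\varepsilon\,\tau^{k-t}$. Lemma 3 gives

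$$|h_i|\le C\sqrt\varepsilon\,\lambda^{k-i},\qquad{\rm osc}_th_i\le C\sqrt\varepsilon\,\lambda^{k-t}\quad(t<i).\tag{13}$$

For $0\le i\le j+1$ define

$$B_i=h_i\,\Lambda_{0:i-1}\,\bar\Lambda_{i:j}\,\bar\Lambda_{j+1:k-1}.\tag{14}$$

Then $B_0=0$ and $B_{j+1}=e_k\Lambda$. For $i\le j$, both $B_i$ and $B_{i+1}$ integrate in $y_i$ to $h_i\Lambda_{0:i-1}\bar\Lambda_{i+1:j}\bar\Lambda_{j+1:k-1}$. Therefore

$$s_i=(B_{i+1}-B_i)/\Lambda^{(i)}\tag{15}$$

satisfies S.1. For $l\in\{i,i+1\}$,

$$\frac{B_l}{\Lambda^{(i)}}=h_l\cdot\frac{\bar\Lambda_{l:j}}{\Lambda_{l:j}}\cdot\frac{\bar\Lambda_{j+1:k-1}}{\Lambda_{j+1:k-1}}\cdot\frac{\Lambda}{\Lambda^{(i)}}.$$

By Lemma 2, each of the three ratios is bounded and has ${\rm osc}_t\le C\theta^{i-t}$ for $t<i$. With (12) and (13), this gives

$$|s_i|\le C(|h_i|+|h_{i+1}|)\le C\min(\varepsilon,\sqrt\varepsilon\,\lambda^{k-i}),\qquad{\rm osc}_ts_i\le C\sqrt\varepsilon\,\lambda^{k-t}\quad(t<i).\tag{16}$$

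*Step 3: positivity at all times.* Write (7) as $\Pi_k=\Pi_{k-1}\kappa_k$, where

$$\kappa_k=f(x_k|x_{k-1})+\delta_k,\qquad\delta_k=\sum_{i=0}^j\phi_i,\qquad\phi_i=(\mathcal T_is_i)\frac{\Pi_{k-1}^{(i)}}{\Pi_{k-1}}.$$

Here $\kappa_0=1$, and $\delta_k=0$ for $k\le L$. Fix $\beta\in(\lambda,1)$. We prove by induction that

$$|\delta_k|\le\sigma/2,\qquad{\rm osc}_u\delta_k\le\beta^{k-u}\quad(u<k).\tag{17}$$

Suppose this holds at all times $t<k$. Then $\sigma/2\le\kappa_t\le2/\sigma$. Hence ${\rm osc}_u\log\kappa_t\le B\beta^{t-u}$ for $u\le t$, with $B$ depending only on $\sigma$ and $\beta$. For $u\ge t-1$ this follows from boundedness, and for $u\le t-2$ only $\delta_t$ varies. Lemma 2, applied to $\kappa_i\cdots\kappa_{k-1}$ averaged over $z_i\sim m$, gives

$$\frac{\Pi_{k-1}^{(i)}}{\Pi_{k-1}}\le C,\qquad{\rm osc}_u\frac{\Pi_{k-1}^{(i)}}{\Pi_{k-1}}\le C\beta^{i-u}\quad(u\le i).\tag{18}$$

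Lemma 1, (16) and (18) now yield

$$|\phi_i|\le C\min(\varepsilon,\sqrt\varepsilon\,\lambda^{k-i}),\qquad{\rm osc}_u\phi_i\le C\sqrt\varepsilon\,\lambda^{k-i}\beta^{i-u}\quad(u<k).\tag{19}$$

For $u<i$, the second bound is the product rule. For $u\ge i$ it follows from the first, because $\beta^{i-u}\ge1$. Summing over $i$ gives

$$|\delta_k|\le C\sqrt\varepsilon,\qquad{\rm osc}_u\delta_k\le C\sqrt\varepsilon\,\beta^{k-u}\sum_{l\ge1}(\lambda/\beta)^l.$$

These constants do not depend on $k$ or $L$. So (17) holds at time $k$ once $\varepsilon_0$ is small enough.

The variable $z_k$ enters $\delta_k$ only as a parameter of $e_k$, and $\delta_k$ is obtained from $e_k$ by bounded linear integral operations. Hence $\int\delta_k\,m(dz_k)=0$. The $\kappa_k$ are thus transition densities, and they define a law $p^2$. The same linearity proves parts (a) and (b) of Proposition 2.

*Step 4: the physical constraints.* Integrate (7) over $y_{0:j}$ against $\prod_{i\le j}g(dy_i|x_i)$. The factor $\Pi_{k-1}^{(i)}$ does not depend on $z_i$, so the $i$-th correction vanishes by the first identity in (10).

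Therefore $(x_{0:k},y_{k-L:k})$ has the same law under $\Pi_k$ as under $\Pi_{k-1}f$. By induction this is its $p^1$-law, and $p^2\in\mathcal P_L$.

*Step 5: exactness.* For $k\le L$, exactness is the calibration condition. Let $k>L$ and assume exactness up to time $k-1$. Then $y_{0:k-1}$ has density $\Lambda$, and the filter at time $k-1$ is $\pi_{k-1}$.

Integrate (7) over $x_{0:k-1}$ against $\prod_{i<k}g^*(dx_i|y_i)$. The first term becomes $\Lambda\bar q_k$. In the $i$-th correction, $\mathcal T_is_i$ depends on $x_{0:k-1}$ only through $x_i$, and it integrates to $s_i$ by (10). The other factor does not involve $x_i$ and integrates to $\Lambda^{(i)}$. The density of $(y_{0:k-1},z_k)$ is therefore

$$\Lambda\bar q_k+\sum_is_i\Lambda^{(i)}=\Lambda(\bar q_k+e_k)=\Lambda q_k$$

almost everywhere. This is exactness at time $k$.

*Step 6: the divergence.* Summing the first bound of (19) gives $|\delta_k|\le C\varepsilon\log(2+1/\varepsilon)$, which proves (5).

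Let $\|\cdot\|$ be the $L^2$ norm under $p^2(dz_{0:k-1})m(dz_k)$. By Lemma 2, the densities $\Lambda^{(i)}$, $\Lambda$ and $\Lambda'=\Lambda_{0:j}\bar\Lambda_{j+1:k-1}$ are comparable. We use in turn (18), Lemma 1, (16) and Jensen's inequality:

$$\begin{aligned}\|\phi_i\|^2&\le C\int(\mathcal T_is_i)^2\,\Pi_{k-1}^{(i)}\le C\int s_i^2\Lambda^{(i)}\le C\int(h_i^2+h_{i+1}^2)\Lambda'\\&\le C\int h^2\Lambda'\le C\int e_k^2\Lambda\le Cd_k.\end{aligned}\tag{20}$$

The integrals are over all variables, including $z_k$. Together with (19), this gives

$$\|\delta_k\|\le C\sum_{l\ge1}\min(\sqrt{d_k},\lambda^l)\le C\sqrt{d_k}\,\log(2+1/d_k).$$

The KLD is at most the $\chi^2$ divergence, so $D_n\le\sigma^{-1}\sum_{k\le n}\|\delta_k\|^2$. This proves (4).

Finally, suppose that $e_k$ depends only on $(z_k,W,y_j)$, and put $H=\int|e_k|\,\nu(dy_j)$. Since $h_j=\int h\,\ell_j\,\nu(dy_j)$, Lemma 2 and regularity give ${\rm osc}_th_j\le CH\theta^{j-t}$ for $t<j$. Lemma 3, applied to $h_j$, gives $|h_i|\le CH\lambda^{j-i}$ for $i\le j$.

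Since $\ell_j\ge1/A$, we have $\int H^2\Lambda'\le A\int e_k^2\Lambda'\le Cd_k$. Thus (20) improves to $\|\phi_i\|\le C\sqrt{d_k}\,\lambda^{j-i}$. Summing over $i$ proves part (c) of Proposition 2. ∎

## Appendix C: Proof of Proposition 3 and Theorem 2

We use the following consequence of Birkhoff's contraction theorem [19], [7]. Suppose a transition density lies in $[\sigma,1/\sigma]$. Then so do its predictive densities. Two prediction recursions which start from densities in this range and process the same $n$ observations differ by at most $C\theta^n$ in supremum norm, where $\theta=(1-\sigma^2)/(1+\sigma^2)$.

*Proof of Proposition 3.* Let $q_k$ be the predictive density of $x_k$ in the HMC $(\tilde f,g)$. If $\epsilon\le\sigma/2$, this candidate is regular with constants depending only on $\sigma$. It is $0$-calibrated because $\mu$ is invariant for $\tilde f$. Its residual is $e_k=\int(\tilde f-f)\,d\pi_{k-1}$, so $|e_k|\le\epsilon$ and $d_k\le C\epsilon^2$, with $d_0=0$. Theorem 1 applies. ∎

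*Proof of Theorem 2.* Let $\eta_k^L(x)$ be the density of $x_k$ given $y_{k-L:k-1}$ under $p^1$, with $L=\infty$ allowed. These sequences are regular uniformly in $L$, and $|\eta_k^{L+1}-\eta_k^L|\le C\theta^L$. For $k>L$,

$$I_L={\rm E}^1{\rm D_{KL}}(\eta_k^{L+1},\eta_k^L)\le C\theta^{2L}.$$

Any candidate whose filter is $p^1(x_k|y_{k-L:k})$ has $\bar q_k=\eta_k^{L+1}$.

(i) Take $q_k=\eta_k^L$, which has this filter. By induction, windows of $L+1$ observations have the same law under $\hat p$ and $p^1$, so $q$ is $L$-calibrated. Theorem 1 applies as soon as $\theta^L\le\varepsilon_0$. The residual $\eta_k^L-\eta_k^{L+1}$ satisfies the hypothesis of Proposition 2(c). Finally, $d_k=0$ for $k\le L$ and $d_k\le CI_L$ for $k>L$.

(ii) We may assume $D_n<\infty$, so that the conditional densities $q_k$ of $p^2$ exist for $k\le n$. Fix $L<k\le n$ and the past observations. By (8), $q_k(x,y)=\eta_k^L(x)\psi(y)^2$ for some $\psi\ge0$. Put $\phi=(\eta_k^{L+1}/\eta_k^L)^{1/2}$. The KLD dominates the squared Hellinger distance, so Lemma 1 gives

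$${\rm D_{KL}}(q_km,\bar q_km)\ge\int\eta_k^L(\psi-\phi)^2dm\ge\sigma(1-\rho){\rm Var}_\mu\phi .$$

Since $\eta_k^L\le1/\sigma$,

$${\rm Var}_\mu\phi\ge\sigma\Big[1-\Big(\int\phi\,\eta_k^L\,d\mu\Big)^2\Big]\ge\frac\sigma2\int\Big(\sqrt{\eta_k^{L+1}}-\sqrt{\eta_k^L}\Big)^2d\mu\ge c\,{\rm D_{KL}}(\eta_k^{L+1},\eta_k^L).$$

The last expression depends only on $y_{k-L-1:k-1}$, whose law is fixed by (3). Thus $d_k\ge cI_L$, and Proposition 1 gives the claim.

(iii) Put $\ell_k^L(y)=\int\eta_k^L(x)g^*(dx|y)$, and take

$$q_k(x,y)=\eta_k^L(x)\,\ell_k^\infty(y)/\ell_k^L(y).$$

This candidate is regular uniformly in $L$. Its filter is $p^1(x_k|y_{k-L:k})$, and $\hat p$ is the observation law of $p^1$. It is therefore $L$-calibrated, and Theorem 1 applies for large $L$.

(iv) By linear independence, there is a linear map $\mathcal R$ from functions on $\mathsf X$ to bounded functions on $\mathsf Y$ such that $\int\mathcal R\phi\,g(dy|x)=\phi(x)$. Take

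$$q_k(x,y)=\eta_k^L(x)\Big[1+\mathcal R\big(\eta_k^{L+1}/\eta_k^L-1\big)(y)\Big].$$

For large $L$ this is positive and uniformly regular, and it has the required filter. Also $\int q_k\,g(dy|x)=\eta_k^{L+1}(x)$. So $q_k$ is a probability density and satisfies the hypothesis of Proposition 2(b).

Calibration holds at time 0. Calibration at time $k-1$ implies $\hat{\rm E}(\eta_k^{L+1}|y_{k-L:k-1})=\eta_k^L$. By linearity $\hat{\rm E}(q_k|y_{k-L:k-1})=\eta_k^L$, which gives calibration at time $k$. Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 3 and Corollary 2

The proof combines three known devices: modular sums which preserve limited independence (compare [20]), the particle extension of a target law [21], and the soft covering estimate [22].

*Step 1: an exactly uniform seed.* Let $g_1(\cdot|x)$ be the density of $y^{(1)}$. Given $x$, the variable $t(y)$ has density

$$1+\omega(t,x)=\Delta\sum_{l\in\mathbb Z}g_1\big(\Delta(t+l)\,\big|\,x\big).$$

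This is a Riemann sum for $\int g_1=1$, so B.1 gives $|\omega|\le\Delta V$. Write $\omega_i=\omega(t(y_i),x_i)$. On a block, define

$$w=\frac{\sum_S\prod_{i\in S}\omega_i}{\prod_i(1+\omega_i)},$$

where $S$ ranges over the subsets of the block with at most $L+1$ elements in each group, including the empty set. For $\Delta$ small enough, $w>0$ and $|\log w|\le\gamma$.

Fix the signal, and let $\varrho$ be any probability density on $[0,1)^G$. We claim that

$$\varrho(U)\,w\prod_ig(y_i|x_i)\tag{21}$$

is a probability density whose marginal on any set $J$ of at most $L+1$ instants is $\prod_{i\in J}g(y_i|x_i)$.

Each $g(y_i|x_i)/(1+\omega_i)$ is a probability density under which $t(y_i)$ is uniform and $\omega_i$ has mean zero. Consider the term of (21) indexed by $S$. Every group has $2L+3$ elements, so it contains an instant outside $S\cup J$. Integrating over one such observation per group replaces $\varrho(U)$ by 1. Integrating over the remaining observations outside $J$ cancels the term unless $S\subset J$. The surviving products sum to $\prod_{i\in J}(1+\omega_i)$, which proves the claim.

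Since the total mass is 1 for every $\varrho$, the seed is uniform under $w\prod g$. It therefore has density $\varrho$ under (21).

*Step 2: the model.* Draw the entire signal from its prescribed law, and draw the first block of observations from $\prod g$.

Suppose the model has been built up to the end $k$ of a block. Let $\pi_k$ be its filter, and put $\eta(x)=\int f(x|x')\pi_k(dx')$. Draw the next block from (21) with

$$\varrho(u)=\frac1{N\eta(x_{k+1})}\sum_{l=1}^Nf\big(x_{k+1}\,\big|\,\xi^l(\pi_k,u)\big).$$

This is a probability density by the definition of the sampler. On the null event where $\eta(x_{k+1})\in\{0,\infty\}$, take $\varrho=1$. Applying the claim block by block proves (i).

The observations $y_{0:k}$ were generated from $x_{0:k}$ alone. Given $y_{0:k}$, the sequence $x_k,x_{k+1},\dots$ is thus the chain started from $\pi_k$. In Bayes' formula for the next block, the factor $\eta(x_{k+1})$ cancels, and we obtain (9). The law of that block given $y_{0:k}$ depends only on $\pi_k$. So the filters at intermediate times are functions of $\pi_k$ and the new observations.

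*Step 3: the divergence.* The block adds ${\rm E}^2\log w+{\rm E}^2\log\varrho(U)$ to the KLD, and the first term is at most $\gamma$. Given $y_{0:k}$, the pair $(U,x_{k+1})$ has density $N^{-1}\sum_lf(x|\xi^l(\pi_k,u))$. By symmetry we may replace this mixture by its first component. Jensen's inequality in $\xi^2,\dots,\xi^N$ then gives

$${\rm E}^2\log\varrho(U)\le{\rm E}^2\log\Big(1+\frac{f(x_{k+1}|x_k)}{N\eta(x_{k+1})}\Big)\le\frac{N^{-s}}s\,{\rm E}^2\Big[\Big(\frac f\eta\Big)^s\Big].$$

By Hölder's inequality,

$${\rm E}^2\big[(f/\eta)^s\big]\le\big({\rm E}^2[(f/\psi_k)^\alpha]\big)^{1-s}\big({\rm E}^2[\psi_k/\eta]\big)^s\le M^{1-s}.$$

Here the first expectation equals its value under $p^1$, by (i). The second is at most 1, because $\eta$ is the conditional density of $x_{k+1}$. Summing over blocks, and using that $D_n$ is nondecreasing, proves (iii). ∎

*Proof of Corollary 2.* Write $x_k=(\mathbf x_k,r_k)$, with $K$ regimes. Assumption B.1 holds because the measurement variances are bounded below.

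By observability, each regime word $r_{k-L:k+1}$ has a linear predictor $\hat{\mathbf x}(r_{k-L:k+1},y_{k-L:k})$ of $\mathbf x_{k+1}$ which is exact in the absence of noise. For the true word, its error $\mathbf e$ is a linear function of the noises. Given the regimes, $\mathbf e$ is centred Gaussian, with covariance in a fixed finite set.

Let $\psi_k(\mathbf x,r|y_{k-L:k})$ be $K^{-(L+2)}$ times the sum of $\mathcal N(\mathbf x;\hat{\mathbf x},\mathbf I)$ over the words ending in $r$. Since $f$ is bounded, $f/\psi_k\le C\exp(|\mathbf e|^2/2)$. Hence B.2 holds for small $\alpha>0$. ∎
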